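# Oracle Mean Squared Error for Density-Weighted Averages with Bandwidths Selected by the m-out-of-n Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the $m$-out-of-$n$ bootstrap bandwidth for density-weighted averages, for which Goh (2007) gave an expansion of the bootstrap criterion when $m=O(\sqrt n)$. Under power-law conditions on bias and variance and fourth-moment conditions, an expansion with an error rate is obtained for all $m\to\infty$ with $m=o(n)$, given a suitable and possibly data-dependent pilot bandwidth. The exact range of $m$ in which the earlier expansion holds is also found. The main result concerns the estimator computed at the selected bandwidth. If all moments exist, the problem is sufficiently smooth, tied pairs are omitted from the resamples and the pilot is nonstochastic and of optimal order, this estimator attains the mean squared error of the best nonstochastic bandwidth, second-order constant included, for every $m\asymp n^\delta$ with $0<\delta<1$. For the Gaussian-kernel average density, a single rule does so at every bounded density whose bias follows a power law of unknown exponent. In one dimension, no selector remains consistent when power laws are enlarged to regularly varying functions.

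JEL Classification: C14

KEYWORDS: Bandwidth selection, density-weighted averages, $m$-out-of-$n$ bootstrap, second-order risk, U-statistics

## 1 Introduction

This paper is about the accuracy of a semiparametric estimator whose bandwidth has been chosen from the data. The estimators in question are density-weighted averages, which are second-order U-statistics with a kernel indexed by a bandwidth $h$. Suppose the bias is of order $h^\alpha$ and the kernel has variance of order $h^{-\gamma}$. The best bandwidth is then of order $n^{-2/(2\alpha+\gamma)}$, and it yields a mean squared error of the form

$$\frac{4\sigma^2}{n}+(C+o(1))\,n^{-4\alpha/(2\alpha+\gamma)}.$$

This was shown by Härdle and Tsybakov (1993) for average derivatives and by Powell and Stoker (1996) in general. The bandwidth affects only the second term.

Following a suggestion of Horowitz (1998), Goh (2007) proposed to minimize a bootstrap estimate of the mean squared error at a smaller sample size $m$ and to rescale the minimizer. The same device was used in nonparametric problems by Hall (1990). Goh's Theorem 2 expands the bootstrap criterion for $m\propto n^\delta$ with $\delta\le1/2$ and a nonstochastic pilot bandwidth. It leaves open larger resamples, data-dependent pilots, and the behaviour of the estimator in which the selected bandwidth is used.

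Later work has supplied other selectors. Cattaneo, Crump and Jansson (2010) develop plug-in rules for average derivatives, and Chacón and Tenreiro (2012) compare exact and asymptotic optimal bandwidths for density functionals. Giné and Nickl (2008) obtain adaptive rates and first-order efficiency for the average density. Schafgans and Zinde-Walsh (2010) and Kotlyarova, Schafgans and Zinde-Walsh (2011) estimate an unknown bias exponent and the associated bandwidth rate, as do Bibaut and van der Laan (2017) for other smoothed parameters. Second-order risk under data-driven smoothing has been treated in partially linear and white noise models by Golubev and Härdle (2002) and Dalalyan (2007). I know of no result showing that a density-weighted average computed at an estimated bandwidth attains the constant $C$.

Such a result needs more than consistency of the bandwidth. Write $r_n=n^{-2\alpha/(2\alpha+\gamma)}$. A consistent bandwidth perturbs the estimator by $o_p(r_n)$, but the perturbation is correlated with a leading term of order $n^{-1/2}$. The obvious bound on the covariance is $o(n^{-1/2}r_n)$. In the $\sqrt n$-consistent case $2\alpha>\gamma$, the quantity $n^{-1/2}r_n$ is of larger order than the term $r_n^2$ that the bandwidth is meant to minimize.

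Three results are proved here.

1. Theorem 1 expands the bootstrap criterion for all $m\to\infty$ with $m=o(n)$, with a suitable pilot that may be random. It gives necessary and sufficient conditions on $m$ for Goh's expansion. In his simulation design the boundary is $n^{5/6}$.
2. Theorem 2 is the main result. Under stronger moment and smoothness conditions, and with a nonstochastic pilot, the estimator at the bootstrap bandwidth attains the constant $C$. The sample is not split. Every $\delta\in(0,1)$ is allowed in smooth problems, and a version with two resample sizes does not use the value of $\alpha$.
3. Theorem 3 shows, for the univariate average density, that the power law for the bias cannot be weakened to regular variation, whatever the selector.

Section 2 describes the estimators. Section 3 gives the assumptions and results, and Section 4 proves the theorems. Section 5 concludes. The moment calculations and the verification of the examples are in the appendix.

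### A word on notation

The operator $h\,\partial/\partial h$ is written $D$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. For functions $\psi$ of one observation and $w$ of two,

$$P_n\psi\equiv\frac1n\sum_i\psi(X_i),\qquad U_nw\equiv\binom n2^{-1}\sum_{i<j}w(X_i,X_j),\qquad \|w\|_{p,2}\equiv\big\|E[\,|w(X_1,X_2)|^2\mid X_1]^{1/2}\big\|_p .$$

A symmetric $w$ is *canonical* if $E[w(X_1,X_2)\mid X_1]=0$. Norms in Hilbert spaces are written $|\cdot|$. The symbol $\lesssim$ hides a constant that does not depend on $h$, $m$ or $n$. Finally, $K_h\equiv h^{-d}K(\cdot/h)$ for an even function $K$ on $\mathbb R^d$ with integral one.

## 2 Density-weighted averages

Let $X_1,\dots,X_n$ be iid, and let $g_h$, $0<h\le1$, be real symmetric functions of two observations. The estimator, its mean, the estimand and the bias are

$$\hat\theta_n(h)\equiv U_ng_h,\qquad\theta(h)\equiv Eg_h(X_1,X_2),\qquad\theta_0\equiv\lim_{h\to0}\theta(h),\qquad B(h)\equiv\theta(h)-\theta_0 .$$

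Set $\bar g_h(x)\equiv Eg_h(x,X_1)$ and $\psi_h\equiv\bar g_h-\theta(h)$. The canonical part of $g_h$ is

$$w_h(x,x')\equiv g_h(x,x')-\theta(h)-\psi_h(x)-\psi_h(x').$$

With $\sigma^2(h)\equiv E\psi_h^2$ and $\omega^2(h)\equiv\mathrm{Var}\,g_h$, the mean squared error of $\hat\theta_n(h)$ is exactly

$$M_n(h)=B^2(h)+a_n\sigma^2(h)+c_n\omega^2(h),\qquad a_n\equiv\frac{4(n-2)}{n(n-1)},\quad c_n\equiv\frac2{n(n-1)}.\tag{1}$$

A minimizer of $M_n$ on $(0,1]$ is denoted $h_n^{opt}$.

### 2.1 Examples

The examples are those of Powell and Stoker (1996). In each, $X=(Y,Z)$, where $Z\in\mathbb R^d$ has density $f$ and $Y$ may be absent.

**Example 1** (Average densities). Here $\theta_0=\int f^2$ and $g_h(x,x')=K_h(z-z')$.

**Example 2** (Density-weighted average derivatives). Here $\theta_0=E[f(Z)\,\partial_1E(Y\mid Z)]$ and $g_h(x,x')=-(\partial_1K_h)(z-z')(y-y')$.

**Example 3** (Density-weighted conditional covariances). Here $\theta_0=E[f(Z)\,\mathrm{Cov}(Y_1,Y_2\mid Z)]$ and $g_h(x,x')=\frac12K_h(z-z')(y_1-y_1')(y_2-y_2')$.

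The exponent $\gamma$ equals $d$ in Examples 1 and 3, and $d+2$ in Example 2. In all three, $g_h(x,x)=\kappa h^{-\gamma}$, with $\kappa=K(0)$ in Example 1 and $\kappa=0$ otherwise.

## 3 Main Results

### 3.1 Setup and assumptions

The influence function of $\sigma^2(h)$ is

$$\chi_h\equiv\psi_h^2-\sigma^2(h)+2\tilde\psi_h,\qquad\tilde\psi_h(x)\equiv E[w_h(x,X_1)\psi_h(X_1)].$$

The bounds below are required for $h\in(0,1]$ and $0\le j\le J$, where $J=1$ unless Assumption 4 is in force.

**Assumption 1.** *The map $h\mapsto g_h(x,x')$ is $J$ times continuously differentiable, and for some $\gamma>0$,*
$$\|D^j\bar g_h\|_4\lesssim1,\qquad\|D^jg_h\|_{4,2}\lesssim h^{-\gamma/2},\qquad\|D^jg_h\|_4^4\lesssim h^{-3\gamma}.$$

**Assumption 2.** *For some $\alpha>0$, $s\ne0$ and $q>0$, $B(h)\sim sh^\alpha$ and $Eg_h^2\sim qh^{-\gamma}$ as $h\to0$. Also $|D^jB(h)|\lesssim h^\alpha$.*

**Assumption 3.** *There are $\nu\in[\alpha/2,\alpha]$ and centred square-integrable functions $\psi_0,\chi_0$ such that, with $\sigma^2\equiv E\psi_0^2$,*
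$$\|D^j(\psi_h-\psi_0)\|_2\lesssim h^\nu,\qquad|D^j(\sigma^2(h)-\sigma^2)|\lesssim h^\alpha,\qquad\|D^j(\chi_h-\chi_0)\|_2\lesssim h^{\nu-\gamma/2}.$$

**Assumption 4.** *Assumptions 1–3 hold with $J=5$, $B$ has no zero in $(0,1]$, and for all finite $p,p'\ge2$,*
$$\|\chi_0\|_p+\|D^j\bar g_h\|_p\lesssim1,\qquad\big\|E[\,|D^jg_h|^p\mid X_1]\big\|_{p'}\lesssim h^{-\gamma(p-1)}.$$

By Fubini's theorem $D^j$ may be passed through expectations, the highest derivative being understood in the weak sense. Under Assumption 2, zeros of $B$ can always be excluded by lowering the upper end of the bandwidth range.

**Remark 1.** These conditions and those of Goh (2007) are not nested. His restriction $2\alpha>\gamma$ is dropped, and $\nu<\alpha$ is allowed, which admits non-smooth densities. On the other hand, Assumptions 1–3 add differentiability in $h$, uniform fourth-moment bounds on conditional expectations, and the condition on $\chi_h$.

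**Proposition 1.** *(a) In Examples 1–3, let $K$ be a Schwartz function of order $\alpha$. Suppose $f(z)E[(1+|Y|)^p\mid Z=z]$ is bounded for every $p$. Suppose also that $F_a(z)\equiv f(z)E[a(Y)\mid Z=z]$ has bounded continuous derivatives up to order $\alpha+2$ for every monomial $a$ of degree at most four. Then the limits $s$ and $q$ exist. If they are nonzero and $B$ has no zero in $(0,1]$, Assumptions 1–4 hold with $\nu=\alpha$.*

*(b) In Example 1, let $K$ be the standard normal density. If $f$ is bounded and $B(h)\sim sh^\alpha$ for some $s\neq0$ and $\alpha\in(0,2]$, Assumptions 1–4 hold with $\nu=\alpha/2$.*

*Proof.* See Appendix A.2. □

Part (b) covers every bounded density with a square-integrable weak gradient ($\alpha=2$). It also covers discontinuous densities such as the uniform density on a cube ($\alpha=1$).

Define

$$\rho\equiv\frac2{2\alpha+\gamma},\qquad u_n\equiv n^{-\rho},\qquad r_n\equiv u_n^\alpha=n^{-1}u_n^{-\gamma/2},\qquad N_n(h)\equiv h^{2\alpha}+n^{-2}h^{-\gamma}.$$

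Note that $N_n(h)\ge r_n^2$ for all $h$. Let $\Phi(k)\equiv s^2k^{2\alpha}+2qk^{-\gamma}$, with minimizer $k_*\equiv\{\gamma q/(\alpha s^2)\}^{1/(2\alpha+\gamma)}$. The next lemma is essentially Proposition 4.1 of Powell and Stoker (1996).

**Lemma 1.** *Under Assumptions 1–3, locally uniformly in $k\in(0,\infty)$,*
$$M_n(ku_n)=4\sigma^2/n+r_n^2\{\Phi(k)+o(1)\}.$$
*If $B$ has no zero in $(0,1]$, then for each $\eta>0$ and all large $n$,*
$$M_n(h)-M_n(k_*u_n)\gtrsim N_n(h)\quad\text{whenever }|\log(h/(k_*u_n))|\ge\eta,$$
*and hence $h_n^{opt}\sim k_*u_n$.*

*Proof.* By (1), $M_n(h)-a_n\sigma^2=B^2(h)+c_n\omega^2(h)+O(h^\alpha/n)$, and $h^\alpha/n\le h^{\gamma/2}N_n(h)$. The ratio of $M_n(h)-a_n\sigma^2$ to $r_n^2\Phi(h/u_n)\asymp N_n(h)$ is therefore arbitrarily close to one on $(0,h_1]$, for $h_1$ small and $n$ large. On $[h_1,1]$, $M_n$ converges uniformly to $B^2$. It remains to note that $\Phi(k)-\Phi(k_*)\gtrsim\Phi(k)$ for $|\log(k/k_*)|\ge\eta$, and that $a_n-4/n=O(n^{-2})=o(r_n^2)$. □

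### 3.2 The bootstrap estimate of mean squared error

Let $I_1,\dots,I_m$ be drawn uniformly and with replacement from $\{1,\dots,n\}$. Put

$$G_{ij}\equiv g_h(X_i,X_j)1\{i\ne j\},\qquad\hat\theta_m^*(h)\equiv\binom m2^{-1}\sum_{l<l'}G_{I_lI_{l'}}.$$

Pairs that repeat an observation thus contribute zero, a device used for average densities by Cattaneo and Jansson (2022). Given a pilot bandwidth $b$, the bootstrap criterion is

$$M_m^*(h)\equiv E\big[(\hat\theta_m^*(h)-\hat\theta_n(b))^2\mid X_1,\dots,X_n\big]=\{V(h)-\hat\theta_n(b)\}^2+a_m\hat\sigma^2(h)+c_m\hat\omega^2(h),\tag{2}$$

where

$$V\equiv\frac1{n^2}\sum_{i,j}G_{ij}=\Big(1-\frac1n\Big)\hat\theta_n(h),\qquad\hat\sigma^2\equiv\frac1n\sum_i\Big(\frac1n\sum_jG_{ij}\Big)^2-V^2,\qquad\hat\omega^2\equiv\frac1{n^2}\sum_{i,j}G_{ij}^2-V^2.$$

Goh's criterion, written $M_m^G$, retains $G_{ii}=g_h(X_i,X_i)$. It coincides with $M_m^*$ in Examples 2 and 3.

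For a nonstochastic sequence $b=b_n$, accuracy is measured by

$$\varepsilon_m\equiv\frac{n^{-1/2}u_m^\nu+n^{-1}b^{-\gamma/2}}{r_m},\qquad e_m\equiv\varepsilon_m+\Big(\frac b{u_m}\Big)^\alpha.\tag{3}$$

If $b\asymp u_n$, then $e_m\lesssim(m/n)^{\alpha\rho}+(nr_m)^{-1/2}$, which tends to zero for every $m=o(n)$. One also has $e_m\to0$ for all the choices permitted by Goh, namely $m=O(\sqrt n)$, $b^\alpha=o(n^{-1/2})$ and $b^{-\gamma}=o(n)$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $m\to\infty$ and $e_m\to0$. In (2), the pilot may be any statistic $\hat b\in(0,1]$ with $\log(\hat b/b)=O_p(1)$.*

*(a) Locally uniformly in $k\in(0,\infty)$,*
$$M_m^*(ku_m)=M_m(ku_m)+a_mP_n\chi_0+O_p(e_mr_m^2).\tag{4}$$

*(b) Suppose also that $g_h(x,x)=\kappa h^{-\gamma}$ and $E\chi_0^2>0$. The expansion*
$$M_m^G(ku_m)=4\sigma^2/m+r_m^2\Phi(k)+o_p(r_m^2)\tag{5}$$
*holds locally uniformly in $k$ if and only if*
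$$m^{(2\alpha-\gamma)\rho}=o(n)\quad\text{and}\quad\kappa\,m^{(\alpha+\gamma)\rho}=o(n).\tag{6}$$

*Proof.* See Section 4.1. □

Expansion (5) is the conclusion of Goh's Theorem 2. Both exponents in (6) are less than two, so its true range always extends beyond $\sqrt n$. For $\alpha=2$ and $\gamma=1$ the range is $m=o(n^{5/6})$. Neither restriction matters for selection by $M_m^*$: the first comes from $a_mP_n\chi_0$, which does not depend on $h$, and the second comes from tied pairs.

### 3.3 The estimator at the selected bandwidth

Let $\hat h_m$ be the smallest minimizer of $M_m^*$ over the whole of $H_m\equiv[m^{-2/\gamma},1]$. When $\alpha$ is known, set

$$\hat h\equiv\hat h_m(m/n)^\rho.\tag{7}$$

When it is not, take $m_1\asymp n^{\delta_1}$ and $m_2\asymp n^{\delta_2}$ with $\delta_1<\delta_2$, and set

$$\hat h\equiv\hat h_{m_2}(m_2/n)^{\hat\rho},\qquad\hat\rho\equiv\frac{\log(\hat h_{m_1}/\hat h_{m_2})}{\log(m_2/m_1)}.\tag{8}$$

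The estimation of a rate from several resample sizes goes back to Bertail, Politis and Romano (1999). In either case, a value of $\hat h$ outside $H_n$ is replaced by the nearest point of $H_n$.

**Theorem 2.** *Let Assumptions 1–4 hold, let the pilot $b$ be nonstochastic, and let $\hat h$ be given by (7) or (8). Suppose that each resample size used satisfies $m\asymp n^\delta$ for some $\delta\in(0,1)$, and $e_m=O(n^{-c})$ for some $c>0$.*

*(a) Then $\hat h_m/h_m^{opt}=1+O_p(e_m)$ and $\hat h/h_n^{opt}\to1$ in probability.*

*(b) If $2\alpha>\gamma$, suppose in addition that, for each resample size used,*
$$b^{-\gamma}=O(n)\quad\text{and}\quad u_n^{\gamma/2}\big(u_m^{\nu-\alpha}+\varepsilon_mu_n^{\nu-\alpha}\big)\to0.\tag{9}$$
*If $2\alpha\le\gamma$, nothing further is required. Then*
$$E\big[(\hat\theta_n(\hat h)-\theta_0)^2\big]=\min_{0<h\le1}M_n(h)+o(r_n^2)=\frac{4\sigma^2}n+\{\Phi(k_*)+o(1)\}\,n^{-4\alpha/(2\alpha+\gamma)}.\tag{10}$$

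*Proof.* See Section 4.2. □

**Corollary 1.** *Let Assumptions 1–4 hold with $\nu\ge\alpha-\gamma/2$, as they do in Proposition 1(a), and let $b\asymp u_n$ be nonstochastic. Then the selector (7) satisfies (10) for $m\asymp n^\delta$ and every $\delta\in(0,1)$.*

*Proof.* The bound following (3) shows that $e_m$ is polynomially small. If $2\alpha>\gamma$, then $u_n^{-\gamma}\le n$. The second expression in (9) is at most $(u_n/u_m)^{\gamma/2}+\varepsilon_m$. □

**Corollary 2.** *In Example 1 with the standard normal kernel, use (8) with $m_1=\lceil n^{1/6}\rceil$, $m_2=\lceil n^{1/3}\rceil$ and $b=n^{-1/d}$. Then $\hat h/h_n^{opt}\to1$ in probability and (10) holds at every bounded density for which $B(h)\sim sh^\alpha$ with some $s\ne0$ and $\alpha\in(0,2]$.*

*Proof.* Proposition 1(b) applies, with $\gamma=d$ and $\nu=\alpha/2$. For $\delta\le1/3$ one has $\delta\rho<1/d$ and $\varepsilon_m\le2n^{-1/2}u_m^{-\alpha}\lesssim n^{-1/6}$, so $e_m$ is polynomially small. Since $n^{-1/2}=u_n^{\alpha/2+d/4}$, the second expression in (9) is $O(u_n^{(d-\delta\alpha)/2}+u_n^{3d/4-\delta\alpha})$. This tends to zero because $\delta\alpha\le2/3$. □

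Corollary 2 imposes no rate on the convergence of $B(h)/h^\alpha$. The next result shows that convergence cannot be replaced by slow variation, even when $\alpha$ is known.

**Theorem 3.** *Consider Example 1 with $d=1$ and the standard normal kernel, and fix $\alpha\in(0,2)$. Let $\tilde h_n$ be any statistics such that $\tilde h_n/h_n^{opt}\to1$ in probability at every bounded density for which $B(h)/h^\alpha$ has a finite nonzero limit. Then there is a bounded continuous density for which $|B(h)|/h^\alpha$ is slowly varying and bounded away from zero and infinity, and for which, along a subsequence,*
$$\tilde h_n/h_n^{opt}\to4^{1/(2\alpha+1)}\quad\text{in probability}.$$

*Proof.* See Section 4.3. □

### 3.4 Choice of the resample size

Resamples larger than $\sqrt n$ can improve the rate of the selector. Consider the design simulated by Goh (2007), which is Example 1 with $d=1$ and with $f$ and $K$ standard normal. There

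$$2\pi\theta^2(h)=\frac1{2+h^2},\qquad2\pi E\bar g_h^2=\frac1{\sqrt{(1+h^2)(3+h^2)}},\qquad2\pi Eg_h^2=\frac1{h\sqrt{4+h^2}}.$$

The coefficient of $h^2$ in $\sigma^2(h)$ is $c_0=(1/4-2\cdot3^{-3/2})/(2\pi)\neq0$. By (1),

$$r_m^{-2}\{M_m(ku_m)-a_m\sigma^2\}=\Phi(k)+4c_0k^2m^{-1/5}+O(m^{-2/5}),$$

and this expansion may be differentiated in $k$. Hence $h_m^{opt}=k_*u_m\{1+c'm^{-1/5}+O(m^{-2/5})\}$ with $c'\ne0$. For the selector (7) with $b\asymp u_n$, Theorem 2(a) gives

$$\hat h/h_n^{opt}-1=(c'+o(1))\,m^{-1/5}+O_p\big((m/n)^{4/5}+n^{-1/2}\big).$$

The relative error is of exact order $n^{-1/10}$ at $\delta=1/2$, the best choice in the earlier range. At $\delta=4/5$ it is $O_p(n^{-4/25})$.

## 4 Proofs of Theorems 1–3

With $L_n\equiv2P_n\psi_0$, Hoeffding's decomposition reads

$$\hat\theta_n(h)-\theta_0=L_n+B(h)+2P_n(\psi_h-\psi_0)+U_nw_h.\tag{11}$$

Suprema over $h$ are handled by the following bound, valid on any interval of length one in $\log h$:

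$$\sup|F|\le\int(|F|+|DF|)\,d\log h.\tag{12}$$

**Lemma 2.** *Let $v\equiv n^{-1}h^{-\gamma/2}\le1$. The following hold for $p=1$ under Assumptions 1–3, and for every finite $p$ under Assumption 4:*
$$\|U_nw_h\|_p\lesssim v,\qquad\|\hat\omega^2(h)-\omega^2(h)\|_p\lesssim h^{-\gamma}(n^{-1/2}+v),\qquad\|\hat\sigma^2(h)-\sigma^2(h)-P_n\chi_h\|_p\lesssim n^{-1}h^{-\gamma}.$$
*If Assumption 4 holds and $h^{-\gamma}\le n$, there is a canonical kernel $w_h^\circ$, depending on $n$, such that for every $p$,*
$$\|w_h^\circ\|_p\lesssim h^{-\gamma},\qquad\|\hat\sigma^2(h)-E\hat\sigma^2(h)-P_n\chi_h-U_nw_h^\circ\|_2\lesssim n^{-3/2}h^{-\gamma}.\tag{13}$$
*All these bounds remain valid when $D^j$, $j\le J$, is applied inside the norms.*

*Proof.* See Appendix A.1. □

For the nonstochastic pilot $b$, define

$$Q_1(h)\equiv V(h)-\hat\theta_n(b)-B(h),\qquad Q_2(h)\equiv a_m\{\hat\sigma^2(h)-\sigma^2(h)-P_n\chi_0\}+c_m\{\hat\omega^2(h)-\omega^2(h)\}.$$

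By (1) and (2),

$$M_m^*-M_m-a_mP_n\chi_0=2BQ_1+Q_1^2+Q_2.\tag{14}$$

**Lemma 3.** *For $h\in H_m$, $j\le J$ and large $n$,*
$$\|D^j\{Q_1(h)+B(b)\}\|_p\lesssim\varepsilon_mN_m^{1/2}(h),\qquad\|D^jQ_2(h)\|_p\lesssim\varepsilon_mN_m(h).$$
*Here $p=1$ under the conditions of Theorem 1, and $p$ is arbitrary under those of Theorem 2(a). Moreover $|B(b)|\lesssim e_mr_m$.*

*Proof.* The last claim follows from (3). Since $e_m\to0$, eventually $b\le u_m$, and so $\varepsilon_m\ge n^{-1/2}+m/n$. Considering $h\le u_m$ and $h\ge u_m$ separately gives $h^\nu\le u_m^{\nu-\alpha}N_m^{1/2}(h)$. Also $h^{-\gamma/2}\le mN_m^{1/2}(h)$. Therefore

$$n^{-1/2}(h^\nu+b^\nu)+n^{-1}\big(h^{-\gamma/2}+b^{-\gamma/2}+u_m^{-\gamma/2}\big)\lesssim\varepsilon_mN_m^{1/2}(h).\tag{15}$$

Next, for all $h\in(0,1]$,

$$\|D^jP_n(\psi_h-\psi_0)\|_p+h^{\gamma/2}\|D^jP_n(\chi_h-\chi_0)\|_p\lesssim n^{-1/2}h^\nu+n^{-1}u_m^{-\gamma/2}.\tag{16}$$

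For $p\le2$ this follows from Assumption 3. For larger $p$, apply Rosenthal's inequality (A.1) with an exponent $p'\ge p$ so large that $n^{1/p'}\lesssim u_m^{-\gamma/2}$, and use $\|D^j\chi_h\|_{p'}\lesssim h^{-\gamma/2}$.

By (11),

$$Q_1(h)+B(b)=2P_n(\psi_h-\psi_b)+U_n(w_h-w_b)-\hat\theta_n(h)/n.\tag{17}$$

As $\|D^j\hat\theta_n(h)\|_p\lesssim1$, the first bound follows from Lemma 2, (15) and (16). The same results bound the first term of $Q_2$ by a multiple of $m^{-1}h^{-\gamma/2}\varepsilon_mN_m^{1/2}\le\varepsilon_mN_m$. Since $v\le m/n$ on $H_m$, the second term is bounded by a multiple of $m^{-2}h^{-\gamma}(n^{-1/2}+m/n)\le\varepsilon_mN_m$. □

### 4.1 Proof of Theorem 1

For $k$ in a compact set, $ku_m\in H_m$ eventually and $N_m(ku_m)\asymp r_m^2$. Lemma 3 and (12) give $\sup_k|Q_1|=O_p(e_mr_m)$ and $\sup_k|Q_2|=O_p(e_mr_m^2)$. For fixed $T$, (11) and (12) give

$$E\sup_{|\log(b'/b)|\le T}|\hat\theta_n(b')-\theta_0-L_n|\lesssim b^\alpha+n^{-1/2}b^\nu+n^{-1}b^{-\gamma/2}\lesssim e_mr_m.$$

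Replacing $b$ by $\hat b$ therefore changes $Q_1$ by $O_p(e_mr_m)$. Part (a) follows from (14).

For part (b), put $\Delta\equiv\kappa h^{-\gamma}/n$. Restoring the diagonal adds $\Delta$ to each row mean of $(G_{ij})$. It thus adds $\Delta$ to $V$, leaves $\hat\sigma^2$ unchanged, and adds $n\Delta^2-2V\Delta-\Delta^2$ to $\hat\omega^2$. At $h=ku_m$,

$$\Delta=\lambda_nr_mk^{-\gamma},\qquad\lambda_n\equiv\kappa m^{(\alpha+\gamma)\rho}/n.$$

Since $c_mr_m^{-2}\asymp u_m^\gamma$, the change in $c_m\hat\omega^2/r_m^2$ is $O_p(|\Delta|)=O_p(r_m|\lambda_n|)$. Also $V-\hat\theta_n(\hat b)=r_m\{sk^\alpha+o_p(1)\}$. Part (a) and Lemma 1 now give, locally uniformly in $k$,

$$\frac{M_m^G(ku_m)-4\sigma^2/m}{r_m^2}-\Phi(k)=\frac{a_mP_n\chi_0}{r_m^2}+2s\lambda_nk^{\alpha-\gamma}+\lambda_n^2k^{-2\gamma}+o_p(1+|\lambda_n|).$$

The first term on the right does not depend on $k$, and the functions $1$, $k^{\alpha-\gamma}$ and $k^{-2\gamma}$ admit no linear relation involving the last. If $\lambda_n$ tends along a subsequence to a nonzero limit, finite or infinite, the difference of the right side at two suitable values of $k$ therefore does not vanish. So (5) requires $\lambda_n\to0$, which is the second condition in (6).

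Given $\lambda_n\to0$, (5) is equivalent to $P_n\chi_0=o_p(mr_m^2)$. By the central limit theorem this holds exactly when $n^{-1/2}=o(mr_m^2)$, which is the first condition in (6). □

### 4.2 Proof of Theorem 2

The key step is that a smooth function of a canonical U-statistic is almost uncorrelated with any standardized sample mean. Were the summands symmetric, the correlation would vanish by parity, as in the unbiasedness argument of Kakwani (1967). The proof below dispenses with symmetry by reversing one sign at a time, a variant of Lindeberg's replacement method (cf. Chatterjee, 2006).

**Lemma 4.** *Let $w$ be a canonical kernel with values in a separable Hilbert space, and let $\psi$ be real and centred. Let $\Psi$ be a real $C^3$ function on that space. Suppose that*
$$\|\psi\|_5+n^{-1}\|w\|_{5,2}+n^{-13/10}\|w\|_5\le C,$$
*and that $\Psi$ and its first three derivatives at $y$ have norms at most $C(1+|y|)$. Then*
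$$\big|E[\sqrt n\,P_n\psi\cdot\Psi(U_nw)]\big|\le C'n^{-1/2},$$
*where $C'$ depends only on $C$.*

*Proof.* Two standard inequalities in Hilbert space are used (cf. Pinelis, 1994). Martingale differences satisfy $\|\sum d_i\|_5^2\lesssim\sum\|d_i\|_5^2$. Independent centred terms satisfy $\|\sum d_i\|_5\lesssim(\sum\|d_i\|_2^2)^{1/2}+(\sum\|d_i\|_5^5)^{1/5}$.

For a nonrandom $\xi\in\{-1,1\}^n$, put

$$Y(\xi)\equiv\Big(n^{-1/2}\sum_i\xi_i\psi(X_i),\ c_n\sum_{i<j}\xi_i\xi_jw(X_i,X_j)\Big).$$

Then $Y(\xi)=Y_i+\xi_i\Delta_i$, where $Y_i$ involves neither $X_i$ nor $\xi_i$, and

$$\Delta_i\equiv\Big(n^{-1/2}\psi(X_i),\ c_n\sum_{j\ne i}\xi_jw(X_i,X_j)\Big).$$

The second inequality, applied conditionally on $X_i$, gives

$$\|\Delta_i\|_5\lesssim n^{-1/2}+n^{-3/2}\|w\|_{5,2}+n^{-9/5}\|w\|_5\lesssim n^{-1/2}.$$

The same bound holds when the sum is restricted to $j<i$. The martingale inequality then gives $\|Y(\xi)\|_5\lesssim1$, and hence $\|Y_i\|_5\lesssim1$, uniformly in $\xi$ and $i$.

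Let $\Lambda(x,y)\equiv x\Psi(y)$. Its third derivative has norm at most a multiple of $1+|(x,y)|^2$. In the Taylor expansions about $Y_i$ the terms of even order cancel, so

$$\Lambda(Y_i+\Delta_i)-\Lambda(Y_i-\Delta_i)=2\Lambda'(Y_i)\Delta_i+O\big(|\Delta_i|^3(1+|Y_i|^2+|\Delta_i|^2)\big).$$

The linear term has mean zero, because $E[\Delta_i\mid X_j,\,j\ne i]=0$. By Hölder's inequality the remainder has mean $O(n^{-3/2})$. Reversing one sign thus changes $E\Lambda(Y(\xi))$ by $O(n^{-3/2})$, and reversing all $n$ changes it by $O(n^{-1/2})$. But $\Lambda(Y(-\xi))=-\Lambda(Y(\xi))$. Taking $\xi=(1,\dots,1)$ proves the claim. □

Call a sequence of events *negligible* if their probabilities are $O(n^{-T})$ for every $T$.

*Step 1: localization.* The set $H_m$ is covered by $O(\log n)$ intervals of length one in $\log h$. By Lemma 3, (12) and (14), for every $p$,

$$\Big\|\sup_{H_m}\frac{|M_m^*-M_m-a_mP_n\chi_0|}{N_m}\Big\|_p\lesssim e_m\log^2n.$$

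Since $e_m=O(n^{-c})$, the supremum exceeds a given positive constant only on a negligible event. Also $N_m(k_*u_m)\lesssim N_m(h)$ for all $h$. Lemma 1 therefore shows that $|\log(\hat h_m/(k_*u_m))|<1$ outside a negligible event.

*Step 2: a smooth representation of the selector.* Let $\mathcal H$ be the Sobolev space of functions on $[-1,1]$ with five square-integrable derivatives. It embeds compactly in $C^4[-1,1]$. By Minkowski's inequality, $L^p$ bounds ($p\ge2$) on $D^j$ for $j\le5$ give the same bounds on $\mathcal H$-norms.

With $h=k_*u_me^t$, define

$$A(t)\equiv\frac{B(h)+Q_1(h)}{r_m},\qquad S(t)\equiv\frac{a_m\{\sigma^2(h)-\sigma^2\}+c_m\omega^2(h)+Q_2(h)}{r_m^2}.$$

Let $A^0$ and $S^0$ be the same functions without $Q_1$ and $Q_2$. Up to additive terms free of $t$,

$$M_m^*/r_m^2=A^2+S,\qquad M_m/r_m^2=(A^0)^2+S^0.$$

By Lemma 3, $(A-A^0,S-S^0)$ is $O(e_m)$ and $(A-EA,S-ES)$ is $O(\varepsilon_m)$ in every $L^p$.

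The functions $A^0$ and $S^0$ are bounded in $\mathcal H$. They converge pointwise to $s(k_*e^t)^\alpha$ and $2q(k_*e^t)^{-\gamma}$. By compactness they converge in $C^4$, and so do $EA$ and $ES$.

The limiting criterion $\varphi(t)\equiv\Phi(k_*e^t)$ has $\varphi'(0)=0$ and $\varphi''>0$. Every $F$ in a small $C^4$-neighbourhood of $\varphi$ therefore has a unique minimizer $\mathcal T(F)$, the root of $F'$. The map $(F,t)\mapsto F'(t)$ is $C^3$ on $C^4[-1,1]\times(-1,1)$. By the implicit function theorem, $\mathcal T$ is $C^3$ with bounded derivatives on a neighbourhood of $\varphi$. Its Lipschitz property, Step 1 and Lemma 1 give $\log(\hat h_m/h_m^{opt})=O_p(e_m)$.

Write $t_m\equiv\log(\hat h_m/(k_*u_m))$. Before truncation, $\log(\hat h/(k_*u_n))$ equals $t_m$ under (7). Under (8) it equals

$$t_{m_2}+\frac{\log(n/m_2)}{\log(m_2/m_1)}(t_{m_2}-t_{m_1}).$$

The coefficients are bounded, so part (a) follows.

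Let $W$ collect the pairs $(A-EA,S-ES)$ for the one or two resample sizes used, and let $\varepsilon$ be the sum of the corresponding $\varepsilon_m$. Then $W$ takes values in a Hilbert space and $\|W\|_p\lesssim\varepsilon$ for every $p$.

Substitute $\mathcal T(A^2+S)$ for each $t_m$ in the above linear combination. This defines a nonrandom function $\tilde\tau_n$ of $W$ on a ball of small fixed radius $\eta$ about zero. For large $n$, $|\tilde\tau_n|\le1/2$, its first three derivatives are bounded uniformly in $n$, and $\bar t_n\equiv\tilde\tau_n(0)\to0$.

Take a smooth function $\zeta$ of the squared norm, with values in $[0,1]$, equal to one on the ball of radius $\eta/2$ and to zero outside the ball of radius $3\eta/4$. Put

$$\tau_n\equiv\bar t_n+\zeta\cdot(\tilde\tau_n-\bar t_n).$$

This function is defined on the whole space, satisfies $|\tau_n|\le1/2$, and has three uniformly bounded derivatives. The event $|W|>\eta/2$ is negligible. Hence, outside a negligible event,

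$$\hat h=k_*u_n\exp\tau_n(W).\tag{18}$$

*Step 3: reduction to a covariance.* Now let $h=k_*u_ne^t$, and write (11) as $L_n+r_nR(t)$, where $R=R_0+R_1+R_2$ and

$$R_0\equiv B(h)/r_n,\qquad R_1\equiv2P_n(\psi_h-\psi_0)/r_n,\qquad R_2\equiv U_nw_h/r_n.$$

As elements of $\mathcal H$, all three are bounded in every $L^p$. This follows from Lemma 2 and from (16) with $n$ in place of $m$. Assumption 3 also gives $\|R_1\|_2\lesssim n^{-1/2}u_n^{\nu-\alpha}$.

By (12) and Lemma 2, $\|\sup_{H_n}|\hat\theta_n(h)|\|_4\lesssim\log n$. The event on which (18) fails therefore contributes $o(r_n^2)$ to the mean squared error.

Put $F_n\equiv R(\tau_n(W))-R(\bar t_n)$. Then $|F_n|\lesssim|R||W|$, so $\|F_n\|_2\to0$. Expanding the square gives

$$E\big[(\hat\theta_n(\hat h)-\theta_0)^2\big]=M_n(k_*u_ne^{\bar t_n})+2r_nE[L_nF_n]+o(r_n^2).$$

By Lemma 1, (10) follows once it is shown that

$$E[\sqrt nL_nF_n]=o(\sqrt n\,r_n).\tag{19}$$

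If $2\alpha\le\gamma$, then $\sqrt n\,r_n\ge1$, and (19) follows from the Cauchy–Schwarz inequality.

*Step 4: the case $2\alpha>\gamma$.* Here $u_m^{-\gamma}\le u_n^{-\gamma}=o(n)$, so (13) is available. Let $W_2$ be the canonical U-statistic whose kernel has, for each resample size, the components

$$(w_h-w_b)/r_m\quad\text{and}\quad a_mw_h^\circ/r_m^2,\qquad h=k_*u_me^t.$$

By (17), the $A$-component of $W-W_2$ is

$$r_m^{-1}\big[2P_n(\psi_h-\psi_b)-\{\hat\theta_n(h)-\theta(h)\}/n\big].$$

Its $L^2$ norm is $O(n^{-1/2}u_m^{\nu-\alpha})$.

The $S$-component has three parts, which are bounded using $a_mr_m^{-2}\asymp u_m^{\gamma/2-\alpha}=mu_m^\gamma$ and $c_mr_m^{-2}\asymp u_m^\gamma$.

- The part containing $P_n(\chi_h-\chi_0)$ is $O(n^{-1/2}u_m^{\nu-\alpha})$, by Assumption 3.
- The remainder in (13) contributes $O(mn^{-3/2})$.
- The part containing $\hat\omega^2-E\hat\omega^2$ is $O(n^{-1/2})$, by Lemma 2 and $v\le n^{-1/2}$.

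Summing over the resample sizes,

$$\|W-W_2\|_2\lesssim n^{-1/2}\sum_mu_m^{\nu-\alpha}.\tag{20}$$

For $y\in\mathcal H$, define

$$\Psi(x,y)\equiv(R_0+y)(\tau_n(x))-(R_0+y)(\bar t_n).$$

Evaluation is a $C^3$ map on $\mathcal H\times(-1,1)$ and is linear in its first argument. So $\Psi$ satisfies the conditions of Lemma 4 uniformly in $n$. Moreover,

$$|F_n-\Psi(W_2,R_2)|\lesssim(1+|R_2|)\,|W-W_2|+|R_1||W|.\tag{21}$$

It remains to check the kernel of $(W_2,R_2)$. For a piece of the form $w_h/r$, Assumption 4 gives

$$\frac{n^{-1}\|w_h\|_{5,2}+n^{-13/10}\|w_h\|_5}r\lesssim\frac{n^{-1}h^{-\gamma/2}}r\Big\{1+\Big(\frac{h^{-\gamma}}n\Big)^{3/10}\Big\},$$

and likewise for its derivatives. This is bounded for $(h,r)$ of order $(u_n,r_n)$ or $(u_m,r_m)$. It is bounded for $(b,r_m)$ by (3) and (9). The piece $a_mw_h^\circ/r_m^2$ has $L^5$ norm $O(m)$ by (13), which also suffices.

Lemma 4 therefore gives $E[\sqrt nL_n\Psi(W_2,R_2)]=O(n^{-1/2})$. Combine this with (20), (21) and Hölder's inequality with exponents $4,4,2$ to obtain

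$$\big|E[\sqrt nL_nF_n]\big|\lesssim n^{-1/2}\sum_m\big(u_m^{\nu-\alpha}+\varepsilon_mu_n^{\nu-\alpha}\big).$$

Since $n^{-1/2}=\sqrt n\,r_nu_n^{\gamma/2}$, condition (9) yields (19). □

### 4.3 Proof of Theorem 3

The density is built from successive perturbations with random signs, in the spirit of Bickel and Ritov (1988) and Ritov and Bickel (1990). For independent symmetric signs $\xi_k$, the Salem–Zygmund inequality (Kahane, 1985, Ch. 6) states that

$$E\sup_x\Big|\sum_{k=1}^N\xi_k\beta_ke^{ikx}\Big|\lesssim\Big(\log(N+1)\sum_k\beta_k^2\Big)^{1/2}.\tag{22}$$

*A family of densities.* Let $\bar f$ be the density with characteristic function $(1-2|t|)_+$. For a continuous $2\pi$-periodic function $T$, the integral $\int\bar fT$ is the average of $T$ over a period. Thus $f=\bar f(1+T)$ is a bounded continuous density whenever $T$ has average zero and $\sup|T|\le1/2$.

Suppose the squared sine and cosine coefficients of $T$ at frequency $k$ sum to $c^2k^{-1-\alpha}\ell(\log k)$. Here $1\le\ell\le2$, and $\ell$ is Lipschitz with slope tending to zero at infinity. The integer translates of $(1-2|t|)_+$ do not overlap, so Plancherel's identity gives

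$$-B(h)=O(h^2)+\frac{c^2}{4\pi}\sum_{k\ge1}k^{-1-\alpha}\ell(\log k)\int(1-2|t|)_+^2\big(1-e^{-h^2(k+t)^2/2}\big)dt.$$

After division by $h^\alpha$, the sum is a Riemann sum in $y=hk$, dominated by a multiple of $\min(y^{1-\alpha},y^{-1-\alpha})$. Hence

$$B(h)\sim-C_0h^\alpha\ell(\log(1/h)),\tag{23}$$

where $C_0>0$ does not depend on $\ell$.

Applying (22) to dyadic blocks yields signs for which $T_0=c\sum_k\xi_kk^{-(1+\alpha)/2}\cos kx$ is continuous. Fix $c>0$ so that $\sup|T_0|\le1/4$. Put $\ell_0\equiv1$ and $n_0\equiv1$.

*The inductive step.* Suppose $f_{j-1}=\bar f(1+T_{j-1})$ has been constructed, with $\ell_{j-1}=1$ outside a compact set. Constants in this step may depend on $j$.

By (23), Proposition 1(b) and Lemma 1, the optimal bandwidth at $f_{j-1}$ is asymptotic to $k_{j-1}u_n$, where

$$k_{j-1}^{2\alpha+1}=\frac{\int K^2\int f_{j-1}^2}{\alpha C_0^2}.$$

By hypothesis, the event $\mathcal A_{j,n}\equiv\{|\tilde h_n/(k_{j-1}u_n)-1|>1/j\}$ has probability tending to zero under $f_{j-1}$.

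Define

$$\lambda(x)\equiv\Big(1-\frac{|x-\log(1/u_n)|}j\Big)_+,\qquad\beta_k^2\equiv c^2k^{-1-\alpha}\lambda(\log k),\qquad S_\xi(x)\equiv\sum_k\xi_k\beta_k\sin kx.$$

For large $n$, the support of $\lambda$ lies to the right of that of $\ell_{j-1}-1$. There are $O(u_n^{-1})$ nonzero coefficients, and $\max_k\beta_k^2\lesssim u_n^{1+\alpha}$. By (22), for large $n$ at least half of all sign vectors belong to

$$\Xi\equiv\{\xi:\sup|S_\xi|\le2^{-j-2}/n_{j-1}\}.$$

Let $\bar P$ be the average over $\xi\in\Xi$ of the law of $n$ observations from $f_{j-1}+\bar fS_\xi$. Under $f_{j-1}$, the likelihood ratio of $\bar P$ has second moment

$$\frac1{|\Xi|^2}\sum_{\xi,\xi'\in\Xi}(1+\xi^T\Gamma\xi')^n\le4E\exp(n\xi^T\Gamma\xi'),\qquad\Gamma_{kl}\equiv\beta_k\beta_l\int\frac{\bar f(x)\sin kx\sin lx}{1+T_{j-1}(x)}\,dx.$$

The expectation is over unrestricted independent signs.

The operator norm of $\Gamma$ is at most $\max_k\beta_k^2$. Since $n=u_n^{-\alpha-1/2}$, the matrix $n\Gamma$ has operator norm $O(u_n^{1/2})$, and $\operatorname{tr}(n^2\Gamma^2)=O(1)$. Because $\cosh y\le e^{y^2/2}$, replacing the signs by standard normal variables can only increase the expectation. It is therefore at most $\det(I-n^2\Gamma^2)^{-1/2}=O(1)$.

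By the Cauchy–Schwarz inequality, $\bar P(\mathcal A_{j,n})\to0$. Choose $n_j>n_{j-1}$ and $\xi\in\Xi$ such that $\mathcal A_{j,n_j}$ has probability at most $1/j$ under $f_j\equiv f_{j-1}+\bar fS_\xi$. Set $T_j\equiv T_{j-1}+S_\xi$ and $\ell_j\equiv\ell_{j-1}+\lambda$.

*The limit.* The $T_j$ are bounded by $1/2$ and converge uniformly. The limiting density $f$ satisfies (23) with $\ell=\lim\ell_j$, so its bias has the stated form. The laws of $n_j$ observations from $f$ and from $f_j$ differ by at most $2^{-j}$ in total variation. Under $f$, therefore, $\tilde h_{n_j}/u_{n_j}\to k_\infty\equiv\lim k_j$ in probability.

Appendix A.2 shows that $|\sigma^2(h)-\sigma^2|\lesssim|B(h)|$ and $hEg_h^2\to q=\int K^2\int f^2$ for every bounded density. The proof of Lemma 1 thus applies with $s^2$ replaced by $C_0^2\ell^2(\log(1/h))$, and it first gives $h_n^{opt}\asymp u_n$. By construction, $\ell(\log(1/(ku_{n_j})))\to2$ locally uniformly in $k$. Hence

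$$h_{n_j}^{opt}/u_{n_j}\to\{q/(4\alpha C_0^2)\}^{1/(2\alpha+1)}=4^{-1/(2\alpha+1)}k_\infty .\qquad\square$$

## 5 Conclusion

Under the conditions of Theorem 2, choosing the bandwidth of a density-weighted average by the $m$-out-of-$n$ bootstrap costs nothing at the order of mean squared error that the bandwidth controls. In smooth problems this holds for every resample size $n^\delta$ with $0<\delta<1$. For the Gaussian-kernel average density it holds without knowledge of the exponent in the power law for the bias.

The results are asymptotic and pointwise in the distribution, and no claim is made about small samples. Theorem 2 uses all moments and a nonstochastic pilot. When $\nu<\alpha-\gamma/2$, condition (9) restricts $\delta$, and it has not been shown that this restriction is necessary.

## A Proofs omitted from the main text

### A.1 Proof of Lemma 2

For $p\ge2$, centred $\psi$ and canonical $w$,

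$$\|P_n\psi\|_p\lesssim n^{-1/2}\|\psi\|_2+n^{-1+1/p}\|\psi\|_p,\tag{A.1}$$

$$\|U_nw\|_p\lesssim n^{-1}\|w\|_{p,2}+n^{-2+2/p}\|w\|_p.\tag{A.2}$$

The first is Rosenthal's inequality. The second follows from Giné, Latała and Zinn (2000, Proposition 2.1, (2.18) and §2.5). Passing from a symmetric kernel $l$ to its canonical part $\pi l$ multiplies either norm in (A.2) by at most four.

Under Assumptions 1–3 these inequalities are needed only with $p=2$, products being bounded in $L^1$ by the Cauchy–Schwarz inequality. Every expression below is linear or bilinear in $g_h$. Applying $D^j$ gives finitely many expressions of the same form whose factors are derivatives, and these obey the same assumed bounds. It is therefore enough to display the case $j=0$.

*The canonical term.* One has $\|w_h\|_{p,2}\lesssim h^{-\gamma/2}$ and $\|w_h\|_p\lesssim h^{-\gamma(1-1/p)}$. So (A.2) gives $\|U_nw_h\|_p\lesssim v+v^{2-2/p}\lesssim v$. It follows that $V-\theta(h)$ and $V^2-\theta^2(h)$ are $O(n^{-1/2}+v)$.

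*The bound for $\hat\omega^2$.* Here $\hat\omega^2=(1-1/n)U_n(g_h^2)-V^2$. The linear part of $U_n(g_h^2)$ is $O(n^{-1/2}h^{-\gamma})$ by (A.1). Since $\|g_h^2\|_{p,2}\lesssim h^{-3\gamma/2}$ and $\|g_h^2\|_p\lesssim h^{-\gamma(2-1/p)}$, its canonical part is $O(h^{-\gamma}v)$ by (A.2). This proves the bound. The same estimates hold for $U_n(w_h^2)$.

*The bound for $\hat\sigma^2$.* Write

$$\psi_i=\psi_h(X_i),\qquad w_{ij}=w_h(X_i,X_j),\qquad z_i=n^{-1}\sum_{j\ne i}w_{ij},\qquad c=1-2/n.$$

The $i$th row mean of $(G_{ij})$ is $c\psi_i+z_i$ plus a term free of $i$. With bars denoting averages over $i$,

$$\hat\sigma^2=c^2\big(\overline{\psi^2}-\bar\psi^2\big)+2c\big(\overline{\psi z}-\bar\psi\bar z\big)+\overline{z^2}-\bar z^2.\tag{A.3}$$

Here $\bar\psi=O(n^{-1/2})$ and $\bar z=(1-1/n)U_nw_h=O(v)$.

Let $l_h(x,x')\equiv\frac12\{\psi_h(x)+\psi_h(x')\}w_h(x,x')$. Then

$$\overline{\psi z}=(1-1/n)\{P_n\tilde\psi_h+U_n\pi l_h\}.$$

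The Cauchy–Schwarz inequality gives $\|\tilde\psi_h\|_p\lesssim h^{-\gamma/2}$, $\|l_h\|_{p,2}\lesssim h^{-3\gamma/4}$ and $\|l_h\|_p\lesssim h^{-\gamma}$. Hence $U_n\pi l_h=O(n^{-1}h^{-\gamma})$.

To bound $\overline{z^2}$, take symmetric signs $\xi_i$ independent of each other and of the data. The sum

$$\sum_i\xi_iz_i=n^{-1}\sum_{i<j}(\xi_i+\xi_j)w_{ij}$$

is a multiple of a canonical U-statistic in the pairs $(X_i,\xi_i)$. By Jensen's inequality and (A.2),

$$\Big\|\sum_iz_i^2\Big\|_p\le\Big\|\sum_i\xi_iz_i\Big\|_{2p}^2\lesssim(nv)^2=h^{-\gamma}.$$

Substitution in (A.3) gives $\hat\sigma^2=P_n\psi_h^2+2P_n\tilde\psi_h+O(n^{-1}h^{-\gamma})$, as claimed.

*Proof of (13).* Now $v\le n^{-1/2}$. The kernel $w_h^{(2)}(x,x')\equiv E[w_h(X_1,x)w_h(X_1,x')]$ is canonical, and $\|w_h^{(2)}\|_p\le\|w_h\|_{p,2}^2\lesssim h^{-\gamma}$. One has

$$\overline{z^2}=\frac{n-1}{n^2}U_n(w_h^2)+c\Big(1-\frac1n\Big)U_nw_h^{(2)}+\frac1{n^3}\sum_{i,j,k\text{ distinct}}\big\{w_{ij}w_{ik}-w_h^{(2)}(X_j,X_k)\big\}.$$

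The first term has standard deviation $O(n^{-3/2}h^{-\gamma})$. In the last term, the summand has conditional mean zero given any two of its arguments. Summands with different index sets are therefore orthogonal, and the term has $L^2$ norm $O(n^{-3/2}\|w_h\|_{4,2}^2)=O(n^{-3/2}h^{-\gamma})$.

Also $\bar\psi^2=n^{-1}P_n\psi_h^2+(1-1/n)U_n(\psi_h\otimes\psi_h)$. Put

$$w_h^\circ\equiv(1-1/n)\{-c^2\psi_h\otimes\psi_h+2c\,\pi l_h+c\,w_h^{(2)}\}.$$

Apart from constants and the two terms just bounded, $\hat\sigma^2-P_n\chi_h-U_nw_h^\circ$ consists of bounded multiples of $n^{-1}P_n\psi_h^2$, $n^{-1}P_n\tilde\psi_h$, $\bar\psi\bar z$ and $\bar z^2$. Each has standard deviation $O(n^{-3/2}h^{-\gamma})$. □

### A.2 Proof of Proposition 1

Let $\Pi_h(x)\equiv E[g_h(x,X_1)\bar g_h(X_1)]$. Then $\tilde\psi_h=\Pi_h-\theta(h)\bar g_h-\sigma^2(h)$. So $\chi_h$ is $2\Pi_h$ plus a fixed polynomial in $\bar g_h$, $\theta(h)$ and $\sigma^2(h)$.

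(a) Each kernel has the form

$$g_h(x,x')=(\partial_1^rK_h)(z-z')\sum_la_l(y)a_l'(y'),$$

where $r\in\{0,1\}$, $\gamma=d+2r$, and the $a_l,a_l'$ are multiples of monomials of degree at most two. For $j\ge1$, $D^jK_h$ is the rescaling of a Schwartz function whose moments of orders $0,\dots,\alpha-1$ vanish. A change of variables gives, for $p\ge2$,

$$E|D^jg_h(x,X_1)|^p\lesssim(1+|y|)^{2p}h^{d-(d+r)p}\le(1+|y|)^{2p}h^{-\gamma(p-1)}.$$

Integration by parts gives

$$\bar g_h(x)=\sum_la_l(y)\,(K_h*\partial_1^rF_{a_l'})(z),$$

$$\Pi_h(x)=\sum_{l,l'}a_l(y)\,\big(K_h*\partial_1^r\{F_{a_l'a_{l'}}\cdot(K_h*\partial_1^rF_{a_{l'}'})\}\big)(z).$$

If $F$ has bounded continuous derivatives up to order $\alpha+i$, Taylor's theorem shows that $D^j(K_h*F-F)=O(h^\alpha)$ in $C^i$. Apply this once to $\bar g_h$. Apply it twice to $\Pi_h$, with $i=r$ for the inner convolution and $i=0$ for the outer one. Each function then differs from its limit by $O(h^\alpha)$ in every $L^p$, as do the $D$-derivatives. This gives all the required bounds with $\nu=\alpha$.

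Dominated convergence in the Taylor formula shows that $h^{-\alpha}B(h)$ converges. Dominated convergence also gives the limit of

$$h^\gamma Eg_h^2=\sum_{l,l'}\iint(\partial_1^rK)^2(t)\,F_{a_la_{l'}}(z)\,F_{a_l'a_{l'}'}(z-ht)\,dt\,dz.$$

(b) Let $f$ be any bounded density and $f_h\equiv K_h*f=\bar g_h$. Then $D^jf_h$ is uniformly bounded, and the conditional moment bounds hold as in (a). Continuity of translation in $L^2$ gives $h^dEg_h^2\to\int K^2\int f^2$.

Define

$$\mathcal E_h(F)\equiv\int F\,(F-K_h*F)=\frac12\iint K_h(x-x')\{F(x)-F(x')\}^2dx\,dx'.$$

Then $\mathcal E_h(f)=-B(h)>0$ and $\mathcal E_h(f^2)\le4(\sup f)^2|B(h)|$. The Fourier multiplier $\mu=1-e^{-h^2|t|^2/2}$ satisfies $|D^j\mu|\lesssim\mu\le1$. For $F\in\{f,f^2\}$, Plancherel's identity and the Cauchy–Schwarz inequality therefore give

$$\int\{D^j(K_h*F-F)\}^2\lesssim|B(h)|,\qquad\Big|\int F\,D^j(f_h-f)\Big|\lesssim|B(h)|.$$

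In particular $|D^jB|\lesssim|B|$. Finally,

$$\sigma^2(h)-\sigma^2=2\int f^2(f_h-f)+\int f(f_h-f)^2-\{\theta^2(h)-\theta_0^2\},$$

$$\Pi_h-f^2=K_h*\{f(f_h-f)\}+(K_h*f^2-f^2).$$

Together with their $D$-derivatives, the first expression is $O(|B(h)|)$ and the second is $O(|B(h)|^{1/2})$ in $L^2$. When $B(h)\sim sh^\alpha$, these are the required bounds with $\nu=\alpha/2$. □
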